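# Rankings Suffice for Target Recognition with Binary Symmetric Sensors, up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative possibilistic planning asks the modeler to rank events instead of giving their probabilities. We bound what is lost by doing so in *recognition missions*. In such a mission a robot moves deterministically on an undirected graph, must reach a goal that depends on a fixed hidden state, and reads binary sensors with symmetric errors. We give a randomized polynomial-time policy that uses only the ranking of the error rates and the ranking of the prior probabilities. For every numerical model with these rankings and independent errors of rate at most $1/2$, its expected mission time is within a factor $O(\log^{20} n)$ of the optimal POMDP policy for that model, where $n$ is the size of the mission. Versions of the guarantee hold when the error rates are only upper bounds, and when the sensors beyond an unknown rank answer adversarially. A factor $\Omega(\log n)$ is unavoidable. The loss can be polynomial if the sensor ranking is withheld, if arbitrary observation functions are allowed, or if the robot relies on the usual possibilistic belief or on a fixed numerical guess.

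## 1 INTRODUCTION

An optimal policy for a Partially Observable Markov Decision Process (POMDP) is optimal for particular numbers: a prior over the states and a probability for each observation. In robotics these numbers are often unavailable.

Consider a robot that must find one object among many with a camera. Its designer knows that the classifier works better at short range, and that some places are more plausible than others. The designer does not know whether the error rate at ten meters is $0.01$, $0.3$ or $0.5$. The best behavior depends heavily on this value. The robot should trust one distant picture in the first case, accumulate pictures in the second, and move closer in the third.

Qualitative possibilistic POMDPs [17] use only what this designer knows. Drougard, Teichteil-Königsbuch, Farges and Dubois [3] introduced their mixed-observable version, the $\pi$-MOMDP. They observed that on a target recognition mission it can outperform a POMDP with wrong probabilities. Their experiment raises a general question. *Can a planner that has only the qualitative model come close to a planner that has the true probabilities, whatever these are?* Optimality for a qualitative criterion does not answer it, since such a criterion does not measure expected time. We know of no earlier bound of this kind for possibilistic planning.

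Our first contribution is a positive answer for a class of missions containing the one in [3]. The map, the number of hidden states and the placement of the sensors are arbitrary. The hidden state is fixed, moves are deterministic and reversible, and each sensor answers a yes/no question, rightly or wrongly. Suppose that errors are independent, with rates at most $1/2$. Then a single policy, computed from the qualitative model, is within a polylogarithmic factor of the POMDP optimum *simultaneously for all numerical models that agree with the rankings*. Its computation time is polynomial, including in the number of hidden states.

Our second contribution is that the same policy tolerates errors outside the POMDP model. If the rates are only upper bounds, the guarantee holds for the worst hidden state. The sensors beyond an unknown rank may also be misleading, as the distant readings are in the experiment of [3]. The policy then competes with a planner that knows which sensors to ignore, for the uniform prior under exact rates and for the worst hidden state under upper bounds.

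Finally, we prove lower bounds. Some logarithmic loss is necessary. The loss can be nearly linear without the ranking of the sensors, or with general observation functions. Policies based on the possibilistic belief update can lose a polynomial factor, and so can Bayesian policies based on a fixed translation of ranks into numbers. The qualitative model therefore contains enough information, although neither standard way of using it extracts that information.

## 2 BACKGROUND

### 2.1 Qualitative possibilistic MOMDPs

A possibility distribution maps a finite set to a totally ordered scale with top element $\top$. Larger values mean more plausible elements. In a mixed-observable model [15, 1] the state has a visible and a hidden component. The $\pi$-MOMDP of [3] maintains a possibility distribution $\beta$ over the hidden component.

When that component does not change, an observation $o$ first replaces $\beta(s)$ by $\min\{\beta(s),\pi(o\mid s)\}$. The largest resulting values are then raised to $\top$. The possibility of several simultaneous readings is the minimum of their possibilities. We call the result the *min-based belief*. There are finitely many such beliefs, but their number is exponential in the number of hidden states. They are enumerated in [3] and handled symbolically in [4].

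### 2.2 Related guarantees and borrowed tools

With a known prior and noiseless observations, adaptive routing problems have polylogarithmic approximations [10, 14]. We take two ideas from these works. One is to follow an optimal policy along the majority answers. The other is to charge the states on which progress stops to states on which the optimal policy is slow. With known noise and no travel, Gan, Jia and Li [8] approximate active hypothesis testing within a factor that depends on a separation parameter. Imprecise and robust POMDPs [13, 2] allow unknown probabilities, but take numerical uncertainty sets as input.

Comparing an ordinal method with the best numerical one is the idea behind universal codes [6] and distortion in voting [16]. Voting among the most reliable sources of a known ranking appears in crowd labeling [18].

Our algorithm also uses tree embeddings [7], the rounding of Garg, Konjevod and Ravi [9], coordinate sampling [12], and the random thresholds of replicable learning [11].

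## 3 Qualitative recognition missions

A *mission* consists of the following data.

- A connected undirected graph on a set $V$ of visible states, and a start $v_0$.
- A set $S$ of hidden states. Each $s\in S$ has a nonempty goal set $G_s\subseteq V\setminus\{v_0\}$.
- A set $I$ of *tests*. Test $i$ has a location in $V$, a correct answer $f_i(s)\in\{-1,1\}$ for each $s$, and a *level* $\lambda_i\in\{1,\dots,N\}$, where $N\le |I|$.
- An initial possibility distribution $\beta_0$ on $S$.

The level of a test is the rank of the possibility that it answers wrongly, so low levels are reliable. The *cuts* of $\beta_0$ are the sets $\{s:\beta_0(s)\ge\beta_0(s')\}$ for $s'\in S$. The set $S$ is one of them. Put $n=|V|+|S|+|I|$ and $\ell=\lceil\log_2 n\rceil$.

The true state $s^*$ is fixed. At step $t\ge1$ the robot stays or moves to a neighbor. It then receives an answer from every test located at its position $v_t$. The *mission time* $T$ is the first $t$ with $v_t\in G_{s^*}$. Policies may be randomized and may depend on the whole history. In the analysis we let the process continue after $T$, so that $T$ is simply a hitting time.

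A mission contains no probabilities. They enter through the following definition.

**Definition 1.** A *quantification* is a sequence $1\ge\delta_1\ge\dots\ge\delta_N\ge0$ together with a threshold $\theta^*\in\{0,\dots,N\}$ such that $\delta_\lambda=0$ for $\lambda>\theta^*$. Tests of level at most $\theta^*$ are *honest*, and the others are *misleading*. In the *reference POMDP*, answers are independent given $s^*$, and test $i$ is right with probability $(1+\delta_{\lambda_i})/2$.

Write $t_\sigma(s)$ for the expected mission time of a policy $\sigma$ in the reference POMDP when $s^*=s$. This is our benchmark. The policy $\sigma$ may be tailored to the quantification and has no computational limits.

Our own policy runs in an *environment*, which draws each answer as a function of $s^*$ and the past. The past includes all earlier answers, also within the same step, and the random choices the robot has already made. Misleading tests may answer arbitrarily.

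- The environment is *bounded* if every answer of an honest test $i$ is right with conditional probability at least $(1+\delta_{\lambda_i})/2$.
- It is *exact* if equality always holds.

The reference POMDP is an exact environment. So is the simulation in [3]: there are two tests per cell, ranked by the distance to the target observed, and those beyond a certain distance count as misleading.

A cut is *admissible* if it is $S$, or if there are no misleading tests ($\theta^*=N$). Theorem 3(c) explains this restriction.

## 4 Solving recognition missions

The robot cannot try every quantification, since there are too many even after rounding. Two facts avoid this. First, a fast policy implies the existence of a short informative walk that needs only one hypothesis, of the form "tests up to level $r$ have $\delta^2\ge1/k$". Second, for each $k$ the robot can take the least level $r$ for which such a walk exists. This choice uses only the ranking, and only $O(\log n)$ values of $k$ matter.

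### 4.1 Choosing a walk

Let $\mathcal K=\{1,2,4,\dots,K\}$, where $K$ is the least power of two with $K\ge64n^2$. Put $D=|\mathcal K|=O(\ell)$ and $\gamma=1/(3072D)$.

A *reading* of a walk $W=(v_1,v_2,\dots)$ from $v_0$ is a pair $(t,i)$ with test $i$ located at $v_t$. Fix a nonempty set $R\subseteq S$. Let $m_i$ be the majority value of $f_i$ on $R$, with ties resolved as $1$. For $r\in\{0,\dots,N\}$ and $k\in\mathcal K$, define

$$c_s(v)=\mathbf 1[v\in G_s]+\frac1k\,\#\{i\text{ at }v:\ \lambda_i\le r,\ f_i(s)\ne m_i\},$$

$$\operatorname{cov}_{r,k}(W)=\sum_{s\in R}\min\Big\{1,\sum_t c_s(v_t)\Big\}.$$

For the analysis, let $r_k$ be the largest $\lambda$ with $\delta_\lambda^2\ge1/k$, or $0$ if there is none. Then $r_k\le\theta^*$. Given a policy $\sigma$ and an integer $B\le4n$, call $s$ *fast* if $t_\sigma(s)\le B/2$, and *slow* otherwise.

**Lemma 1.** *If at least a quarter of $R$ is fast, there are $k\in\mathcal K$ and a $B$-step walk $W$ with $\operatorname{cov}_{r_k,k}(W)\ge3\gamma|R|$.*

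*Proof.* Let $P_s$ be the law of the first $B$ steps of $\sigma$ in the reference POMDP with hidden state $s$. Let $P_m$ be the law obtained when every $f_i(s)$ is replaced by $m_i$.

Fix a fast $s\in R$. Let $J_t$ be the sum of $\delta_{\lambda_i}^2$ over the readings up to step $t$ with $f_i(s)\ne m_i$. Let $\tau$ be the first $t$ with $v_t\in G_s$ or $J_t\ge1/8$, and let $A_s=\{\tau\le B\}$. Markov's inequality gives $P_s(A_s)\ge1/2$.

The value $J_t$ is known as soon as $v_t$ is chosen. Hence $A_s$ depends only on the random choices of $\sigma$ and on the answers received before step $\min\{\tau,B\}$. Let $\Lambda$ be the likelihood ratio of $P_s$ to $P_m$ for these answers. Only readings with $f_i(s)\ne m_i$ contribute to it, and their values $\delta^2$ sum to less than $1/8$. Under $P_m$, each contributes a factor with conditional second moment

$$1+\frac{4\delta^2}{1-\delta^2}\le e^{5\delta^2}.$$

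The squared partial likelihood ratio, multiplied by $e^{-5J_t}$, is therefore a supermartingale, and $E_m[\Lambda^2]\le e^{5/8}<2$. By Cauchy–Schwarz, $1/4\le P_s(A_s)^2\le2P_m(A_s)$. Thus $P_m(A_s)\ge1/8$.

The law $P_m$ does not depend on $s$, and $A_s$ is determined by the walk. So some walk $W$ realizes $A_s$ for at least $|R|/32$ states of $R$. We claim that each of them contributes at least $1/32$ to $\sum_k\operatorname{cov}_{r_k,k}(W)$.

This is clear if $W$ meets $G_s$. Otherwise $J_B\ge1/8$. There are at most $4n^2$ readings, so those with $\delta^2<1/K$ contribute at most $1/16$ to $J_B$. Assign every other reading counted in $J_B$ to the least $k\in\mathcal K$ with $\delta^2\ge1/k$. Its level is at most $r_k$, and $\delta^2\le2/k$. If $d_k$ readings are assigned to $k$, then $\sum_kd_k/k\ge1/32$. Hence $\sum_k\min\{1,d_k/k\}\ge1/32$, which proves the claim.

It follows that $\sum_k\operatorname{cov}_{r_k,k}(W)\ge|R|/1024=3\gamma D|R|$. □

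The next lemma finds a comparable walk without knowing $r_k$.

**Lemma 2.** *There is a randomized polynomial-time procedure $\mathrm{Plan}(R,k,B)$, using only the mission, that returns either nothing or a level $r$ and a closed walk $W$ from $v_0$. The expected length of its output is $O(\ell^2B)$.*

*Suppose that some $B$-step walk has $\operatorname{cov}_{r',k}\ge3\gamma|R|$. Then there is an event $\mathcal E$ of probability at least $1/2$ on which the procedure returns $r\le r'$, and $E[\operatorname{cov}_{r,k}(W)\mid\mathcal E]\ge\gamma|R|$.*

*Proof.* Take the points $(v,t)$ for $v\in V$ and $1\le t\le B$, and the point $o=(v_0,0)$. The distance between distinct points is their graph distance plus one, and lies in $[1,n]$.

We use the following result of [7]. Given a metric on $P$ points with distances in $[1,n]$, one can sample in polynomial time a weighted tree of depth $O(\log n)$ whose leaves are the points. Tree distances are at least the original distances, and in expectation at most $O(\log P)$ times them.

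Sample such a tree and root it at $o$. Every node has at most $H=O(\ell)$ ancestors, itself included. A $B$-step walk gives a path $o,(v_1,1),\dots,(v_B,B)$ of length at most $2B$. By Markov's inequality there is a budget $\Gamma=O(\ell B)$ such that, for any fixed walk, the subtree spanning this path has weight at most $\Gamma$ with probability at least $1/2$. Let $\mathcal E$ be this event for the walk in the statement.

Write $w_e$ for the weight of the edge above node $e$, and $c_s(p)=c_s(v)$ for a point $p=(v,t)\ne o$. For each $r$, maximize $\sum_{s\in R}\sum_p y_{s,p}$ subject to

$$x_o=1,\qquad 0\le x_e\le x_{\mathrm{parent}(e)},\qquad \sum_{e\ne o} w_ex_e\le\Gamma,$$

$$0\le y_{s,p}\le c_s(p)\,x_p,\qquad \sum_{p\text{ in the subtree of }e}y_{s,p}\le x_e\quad\text{for all }s,e.$$

Choose the least $r$ for which this linear program has value at least $3\gamma|R|$. Return nothing if there is none. On $\mathcal E$, the indicator of the spanning subtree extends to a solution for $r'$ whose value is the coverage of the walk. So $r\le r'$.

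Round an optimal solution as in [9]. Keep the root, and keep each child $e$ of a kept node independently with probability $x_e/x_{\mathrm{parent}(e)}$. Put

$$z_s=\sum_py_{s,p}\le1,\qquad Z_s=\sum_{p\text{ kept}}y_{s,p}/x_p.$$

Then $E[Z_s]=z_s$. Two points with lowest common ancestor $e$ are both kept with probability $x_px_{p'}/x_e$. The last constraint therefore gives $E[Z_s^2]\le Hz_s$.

Repeat the rounding $H$ times independently, and let $\bar Z_s$ be the average. Then $E[\bar Z_s^2]\le z_s^2+z_s\le2z_s$. By Cauchy–Schwarz,

$$z_s^2\le E\Big[\frac{\bar Z_s}{1+\bar Z_s}\Big]\,E\big[\bar Z_s(1+\bar Z_s)\big]\le3z_s\,E\big[\min\{1,\bar Z_s\}\big].$$

Visit the kept points of each of the $H$ subtrees in depth-first order and return to $o$, following shortest paths and staying one step at each point. The resulting walk $W$ has expected length at most $2H\Gamma$. It satisfies $\sum_tc_s(v_t)\ge\bar Z_s$ for every $s\in R$. Given the tree, its expected coverage is at least $\sum_sz_s/3\ge\gamma|R|$. □

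### 4.2 The policy

The policy maintains an unnormalized possibility distribution $\beta:S\to\{0,\dots,N,\top\}$. Informally, $\beta(s)=\nu$ means that $s$ has been refuted, provided that the tests up to level $\nu$ are honest. Put $R_\theta=\{s:\beta(s)>\theta\}$ for $0\le\theta\le N$. The parameters are

$$\kappa=\frac{\gamma^2}{2^{14}\ell D},\qquad M=\Big\lceil\frac{\ln 8n}{\kappa}\Big\rceil,\qquad \eta=\frac1{24M},\qquad Q=\Big\lceil\frac{256\ln(2n/\eta)}{\gamma\eta^2}\Big\rceil .$$

Thus $M=O(\ell^5)$ and $Q=O(\ell^{12})$. All ties are broken by fixed rules.

---

**Algorithm 1:** One round

1. *Choose candidates.* Independently draw $k$ uniformly from $\mathcal K$, an integer $z\in\{1,\dots,2n\}$ with probability proportional to $1/z$, and a fair coin.
   - On heads, set $\theta=N$. Let $R$ be the $z$ elements of $R_N$ with largest $\beta_0$, or all of $R_N$ if it is smaller.
   - On tails, let $\theta$ be least with $|R_\theta|\le z$, and set $R=R_\theta$.

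   End the round if $R$ is undefined or empty.

2. *Travel.* Call $\mathrm{Plan}(R,k,B)$, and end the round if it returns nothing. Otherwise travel $Q$ times along $W$ and put $\nu=\max\{\theta,r\}$. To *lower* $s$ means to set $\beta(s)\leftarrow\min\{\beta(s),\nu\}$. Lower every $s\in S$ whose goal set meets $W$.

3. *Check reliability.* Sort the readings of $W$ of level at most $r$ by increasing level. Put $w=\lceil\gamma k/2\rceil$, and end the round if there are fewer than $w$ of them. The last $w$ form the *window*. All but the last $w-1$ are *retained*.

   For each $s\in S$, average $y f_i(s)$ over the $Qw$ answers $y$ to the readings $(t,i)$ of the window. Let $\hat\delta$ be the largest of these averages. Draw $U$ uniformly from $[1/4,1/2]$, and end the round if $\hat\delta\sqrt k<U$.

4. *Decode.* Let $d(s,s')$ be the number of retained readings with $f_i(s)\ne f_i(s')$. Let $Y(s,s')$ be the average of $yf_i(s)$ over the $Q\,d(s,s')$ answers to them. Call $s\in S$ a *winner* if $Y(s,s')>1/(8\sqrt k)$ for every $s'\in S$ with $d(s,s')\ge\eta k$. Choose a winner $\hat s$, or end the round if there is none.

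5. *Update.* Mark each retained reading independently with probability $1/k$. Lower every $s\in S$ with $f_i(s)\ne f_i(\hat s)$ on some marked reading.

---

An *attempt* with budget $B$ sets $\beta\equiv\top$ and performs $M$ rounds. The *qualitative policy* makes $\ell$ attempts for each power of two $B$ with $2\le B\le4n$, in increasing order. It then traverses the whole graph. Its expected computation time is polynomial in $n$. Write $t^\pi(s)$ for its expected mission time when $s^*=s$.

Steps 3 and 5 deliberately discard information. With high probability, in an exact environment, the outcome of step 3 on honest tests does not depend on $s^*$, and step 5 acts like a set of noiseless questions. The hidden states are then partitioned as in a decision tree. This partition takes the place of the Bayesian posterior, which the robot cannot compute.

**Theorem 1.** *There is $\rho=O(\log^{20}n)$ such that the following holds for every mission, every quantification, every admissible cut $C$ and every policy $\sigma$.*

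*(i) In every bounded environment,*
$$\max_{s\in C}t^\pi(s)\le\rho\,\max_{s\in C}t_\sigma(s).$$

*(ii) In every exact environment, for every $u>0$,*
$$\#\{s\in C:t^\pi(s)>\rho u\}\le8\,\#\{s\in C:t_\sigma(s)>u\}.$$

*Proof.* See Appendix A. □

Call a prior $p$ *compatible* if $p(s)$ is a nondecreasing function of $\beta_0(s)$.

**Corollary 1.** *Fix a mission and a quantification with no misleading tests.*

*(a) In the reference POMDP, every compatible prior $p$ satisfies*
$$\sum_sp(s)\,t^\pi(s)\le8\rho\,\inf_\sigma\sum_sp(s)\,t_\sigma(s).$$

*(b) Let $\pi_0:S\to[0,1]$ be a nondecreasing function of $\beta_0$ with maximum $1$. Evaluate a policy by its largest expected time over all bounded environments and all priors with $p(A)\le\max_{s\in A}\pi_0(s)$ for every nonempty $A$. The qualitative policy is within a factor $\rho$ of optimal for this criterion.*

*With misleading tests, the inequality in (a) holds for the uniform prior in every exact environment.*

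*Proof.* Integrating (ii) over $u$ gives $\sum_{s\in C}t^\pi(s)\le8\rho\sum_{s\in C}t_\sigma(s)$. Taking $C=S$ gives the last statement. A compatible prior is a nonnegative combination of indicators of cuts, which gives (a).

The largest expectation of a function $g$ over the priors in (b) is the Choquet integral $\int_0^1\max\{g(s):\pi_0(s)\ge\alpha\}\,d\alpha$ (see [5] for this set of priors). Apply (i) under the integral, and recall that the reference POMDP is a bounded environment. □

## 5 Lower bounds

The missions of this section are built on a star with center $v_0$. Each hidden state has its own goal leaf. Further leaves, called *sites*, carry tests. The *loss* of a policy is the ratio of its expected time to the optimum, for the least favorable numerical model under consideration. The prior is uniform unless stated otherwise. When $S=\{0,1\}^b$, we write $h=2^b$ and call the $b$ coordinate tests a *code*.

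**Theorem 2.** *There are arbitrarily large missions on which every policy has loss $\Omega(\log n)$ over compatible priors, with noiseless tests. There are also arbitrarily large missions on which every policy has loss $\Omega(\log n/\log\log n)$ over quantifications without misleading tests, with the uniform prior.*

*Proof.* For the first claim, take blocks $S_1,\dots,S_g$ with $|S_j|=2^{g+j}$. Let $\beta_0$ be constant on blocks and decreasing in $j$. Site $j$ has $O(g)$ tests that identify $s$ if $s\in S_j$, and show a fixed pattern otherwise. Let $p_j$ be uniform on $S_1\cup\dots\cup S_j$. Under $p_j$, visiting sites $j,j-1,\dots$ until the state is identified takes expected time $O(1)$.

Now fix any policy. Draw $j$ uniformly, and $s^*$ uniformly in $S_j$. Until site $j$ is visited, the run coincides with the run in which all sites show their fixed pattern. In $g/4$ steps, that run visits site $j$ or the goal with probability at most $1/2$. Since $p_j(S_j)\ge1/2$, some $p_j$ gives expected time $\Omega(g)=\Omega(\log n)$.

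For the second claim, take $S=\{0,1\}^b$ and $h$ sites. Site $j$ carries $h^{3j}$ copies of the code, at level $j$. In quantification $j$, let $\delta_\lambda^2=h^{1-3j}$ for $\lambda\le j$ and $\delta_\lambda=0$ otherwise. One visit to site $j$ determines each bit with error probability at most $e^{-h/2}$. The optimum is therefore $O(1)$.

Draw $j$ and $s^*$ uniformly. Under pure noise, a policy visits site $j$ or the goal within $h/4$ steps with probability at most $1/4$. Before site $j$ is visited, the relative entropy of these steps with respect to pure noise is at most $(h/4)\,b\,h^{3j-3}h^{1-3j}=o(1)$. By Pinsker's inequality, the expected time is $\Omega(h)$ for some $j$. Finally $n=h^{\Theta(h)}$. □

The next theorem shows that three hypotheses of Theorem 1 cannot simply be removed.

**Theorem 3.** *In each of the following settings, there are arbitrarily large instances on which every policy loses a factor $n^{1-o(1)}$.*

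*(a) The levels of the tests are not given.*

*(b) The observation function is arbitrary, and the complete ordering of its probabilities is given.*

*(c) Misleading tests are allowed, and Theorem 1(i) is required for every cut.*

*Proof.* (a) Take $S=\{0,1\}^b$ and $h$ sites, each carrying a code. One site is noiseless and the others answer at random. The optimum is at most $3$. If the noiseless site is chosen uniformly, any policy finds it or the goal within $h/4$ steps with probability at most $1/4$.

(b) Take $S=\{0,1\}^b$ and $b$ sites. Put $\Delta=1/(4(b+1)^2)$. Site $j$ has one test, which answers $1$ with probability

$$\big(j(2b+2)+a_j+s_j\big)\Delta<1/2,\qquad a_j\in\{1,\dots,2b\}.$$

The ordering of all observation probabilities does not depend on the offsets $a_j$. A policy that knows them can sample each site $O(b/\Delta^2)$ times, and so identify $s^*$ with error probability at most $1/h$. The optimum is thus $O(b^6)$.

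Draw the offsets uniformly. The answers depend only on the sums $a_j+s^*_j$. With probability at least $1/2$, no sum equals $1$ or $2b+1$. In that case $s^*$ is uniform given the sums, and any policy needs expected time $\Omega(h)$.

(c) Let $S=\{1,\dots,h\}$ with $\beta_0$ strictly decreasing. Test $i$ is at the center, has level $i$, and asks whether $s=i$. In scenario $j$, the tests below level $j$ are noiseless, and the others are misleading and always answer no. On the cut $\{1,\dots,j\}$, a policy that knows $j$ finishes in two steps. When $s^*=j$ in scenario $j$, all answers are no, whatever $j$ is. Hence any single policy needs expected time $\Omega(h)$ for some $j$. □

We finally return to the two kinds of planner compared in [3].

**Theorem 4.** *(a) There are arbitrarily large missions on which every policy that sees only its positions and its min-based beliefs has loss $\Omega(n)$.*

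*(b) Fix guesses $1\ge\delta'_1\ge\delta'_2\ge0$ with $\delta'_2<1$. There are arbitrarily large two-level missions on which every optimal policy of the POMDP with these guesses has loss $\Omega(\sqrt n)$.*

*Proof.* (a) Take $S=\{0,1\}^b$ and $\beta_0\equiv\top$. Put $16b$ copies of the code at the center, at a single level with $\delta=1/2$. Majority votes identify $s^*$ in one step with error probability at most $be^{-2b}\le1/h$. The optimum is $O(1)$.

If two copies of a test disagree, the joint observation has the same nonzero possibility under every state. Normalization then restores $\top$ on all states not yet excluded by a visit to their leaf. All copies agree with probability at most $2(3/4)^{16b}\le h^{-2}$. So with probability at least $1-1/h$, the first $h$ steps are those of an uninformed search. The expected time is $\Omega(h)$.

(b) Take $S=\{0,1\}^b$ with $b$ even. Put a code of level $2$ at a site, and a code of level $1$ at the end of an additional path of length $\sqrt h$.

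If $\delta'_2=0$, an optimal policy for the guess never visits the near site. It therefore needs expected time $\Omega(\sqrt h)$. When $\delta_1=\delta_2=1$, the optimum is at most $3$.

If $\delta'_2>0$, then in the guessed model the near site allows the mission to be finished from the center in expected time $O(\log h)$, from any belief. For large $h$, an optimal policy thus never travels to the far code. This holds after every sequence of near answers, since all have positive probability. When $\delta_1=1$ and $\delta_2=0$, the policy sees only noise and needs expected time $\Omega(h)$. The optimum is $O(\sqrt h)$. □

## 6 Conclusion and perspectives

For recognition missions with binary symmetric sensors, the worst-case cost of knowing only rankings lies between $\Omega(\log n)$ and $O(\log^{20}n)$. The upper bound is achieved in polynomial time. Corollary 1(b) also gives, for these missions, a comparison with imprecise POMDPs, a topic left for future work in [3].

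The result is asymptotic. We have not optimized the exponent or the constants, and the policy is not meant to be run as it stands on small instances. Finding the true exponent is the first open question. Others concern hidden states that change, moves that cannot be undone, and observation models between symmetric tests and the counterexample of Theorem 3(b).

## A Proof of Theorem 1

Fix a mission, a quantification, an admissible cut $C$, a policy $\sigma$ and a bounded environment. We first study one attempt with budget $B$. All probabilities are conditional on $s^*$ and on everything before the attempt.

Call a round *trusted* if $\mathrm{Plan}$ returns a walk and $\nu\le\theta^*$. A trusted round uses only honest tests, and removes from $R_{\theta^*}$ every state it lowers. Other rounds leave $R_0,\dots,R_{\theta^*}$ unchanged.

Consider a trusted round that has a window. Let $\bar\delta$ be the mean of $\delta_{\lambda_i}$ over the window, and $\delta_{\min}$ its minimum over the retained readings. The last retained reading is the first reading of the window, so $\delta_{\min}\ge\bar\delta$. Call the round *sound* if the following two conditions hold.

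- **(S1)** $Y(s^*,s)>\delta_{\min}-1/(8\sqrt k)$ whenever $d(s^*,s)\ge\eta k$.
- **(S2)** $\hat\delta\ge\bar\delta-\eta/(8\sqrt k)$. If the environment is exact, also $\hat\delta\le\bar\delta+\eta/(8\sqrt k)$.

**Lemma 3.** *Given the past up to the choice of $W$, a trusted round with a window is sound with probability at least $1-\eta$. In a sound round, every winner $\hat s$ satisfies $d(\hat s,s^*)<\eta k$. If moreover $\delta_{\min}\ge1/(4\sqrt k)$, then $s^*$ is a winner.*

*Proof.* By the Azuma–Hoeffding inequality, an average of $j$ variables in $\{-1,1\}$ falls below the average of their conditional means by $x$ or more with probability at most $e^{-jx^2/2}$. The same bound holds above.

Each variable $yf_i(s^*)$ has conditional mean at least $\delta_{\lambda_i}$. So (S1) fails for a given $s$ with probability at most $e^{-Q\eta/128}$. Since $w\ge\gamma k/2$, the lower bound in (S2) fails with probability at most $e^{-Q\gamma\eta^2/256}$.

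In an exact environment, $yf_i(s)$ has conditional mean at most $\delta_{\lambda_i}$ for every $s$. So each $s$ violates the upper bound with probability at most $e^{-Q\gamma\eta^2/256}$. In total there are at most $2n$ bad events, each of probability at most $\eta/(2n)$.

If a winner had $d(\hat s,s^*)\ge\eta k$, then $Y(s^*,\hat s)=-Y(\hat s,s^*)<-1/(8\sqrt k)$. This contradicts (S1), since $\delta_{\min}\ge0$. The last claim follows directly from (S1). □

A trusted round with a window is *faulty* if any of the following occurs:

- it is not sound;
- $|U-\bar\delta\sqrt k|\le\eta/8$;
- step 5 marks a reading with $f_i(\hat s)\ne f_i(s^*)$.

The first two events each have probability at most $\eta$. In a sound round, the third has probability at most $d(\hat s,s^*)/k<\eta$. Hence

$$P(\text{the attempt has a faulty round})\le3\eta M=1/8.\tag{1}$$

We measure progress by the set $X=C\cap R_{\theta^*}$, although the robot knows neither $C$ nor $\theta^*$. Call $X$ *blocked* if more than half of its elements are slow.

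**Lemma 4.** *If $X$ is not blocked at the start of a round, its expected size after the round, given the past, is at most $(1-\kappa)|X|$.*

*Proof.* The set $X$ never grows, so assume $x=|X|\ge1$. Put $\varepsilon=\gamma/32$. Since $\sum_{z\le2n}1/z\le2\ell$, we have $x\le z\le(1+\varepsilon)x$ with probability at least

$$\frac{\ln(1+\varepsilon)}{2\ell}\ge\frac{\gamma}{128\ell}.$$

Suppose this happens. Suppose also that the coin shows heads if $\theta^*=N$, and tails otherwise. In the first case, $X$ is an initial segment of $R_N$ in decreasing order of $\beta_0$. In the second case $C=S$, so $X=R_{\theta^*}$ has size at most $z$. In both cases,

$$\theta\le\theta^*,\qquad X\subseteq R,\qquad |R\setminus X|\le\varepsilon x.$$

At least a quarter of $R$ is then fast. With probability at least $1/D$, the value $k$ is one provided by Lemma 1. With further probability at least $1/2$, the event $\mathcal E$ of Lemma 2 occurs for $r'=r_k$. All these events together have probability at least $\gamma/(512\ell D)$. Condition on them. Then $r\le r_k$, the round is trusted, and the expected coverage of $W$ is at least $\gamma|R|$.

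Let $\operatorname{cov}'$ be the coverage computed from the goals and the retained readings only. If there is no window, no reading counts as retained. Fewer than $\gamma k/2$ readings are dropped, so

$$\operatorname{cov}'\ge\operatorname{cov}_{r,k}(W)-\gamma|R|/2.$$

We claim that, given $W$, the expected number of lowered states of $R$ is at least $\operatorname{cov}'/8$. If there is no window, step 2 lowers $\operatorname{cov}'$ of them.

If there is a window, then $\delta_{\min}\ge\bar\delta\ge1/\sqrt k$. With probability at least $1/2$ the round is sound. It then passes step 3 by (S2) and step 4 by Lemma 3. Let $Z$ be the set of $s\in R$ such that $W$ meets $G_s$, or $f_i(s)\ne m_i$ on a marked reading. Since $1-(1-1/k)^j\ge\frac12\min\{1,j/k\}$, the expectation of $|Z|$ over the marks is at least $\operatorname{cov}'/2$.

If $f_i(\hat s)=m_i$ on all marked readings, all of $Z$ is lowered. Otherwise $\hat s$ contradicts the majority on a marked reading, and at least half of $R$ is lowered. In either case at least $|Z|/2$ states of $R$ are lowered, which proves the claim.

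Thus at least $\gamma|R|/16$ states of $R$ are lowered in expectation. At most $\gamma x/32$ states of $R$ lie outside $X$, so at least $\gamma x/32$ states leave $X$ in expectation. Multiplying by $\gamma/(512\ell D)$ gives $\kappa x$. □

Let $X_j$ be the set $X$ after $j$ rounds. Let $\Phi_j=|X_j|$ if none of $X_0,\dots,X_{j-1}$ is blocked, and $\Phi_j=0$ otherwise. Lemma 4 gives $E[\Phi_M]\le n(1-\kappa)^M\le1/8$. So with probability at least $7/8$, either $X_M$ is empty or some $X_j$ is blocked.

Suppose that $s^*\in C$, that no round is faulty, and that the attempt misses the goal. Then no trusted round lowers $s^*$, so $s^*\in X_j$ for all $j$. Let $F$ be the event that no round is faulty, some $X_j$ is blocked, and the first blocked set contains $s^*$. Together with (1), we obtain for $s^*\in C$

$$P(\text{the attempt misses the goal})\le1/4+P(F).\tag{2}$$

If $C$ has no slow state, then $P(F)=0$. Otherwise we must exclude the possibility that the same few slow states block the runs of many different true states. This is where exactness is used.

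**Lemma 5.** *Suppose the environment is exact. There are numbers $q(s)$ for $s\in C$, independent of the history before the attempt, such that $P(F)\le q(s^*)$ and*
$$\sum_{s\in C}q(s)\le2\,\#\{s\in C:s\text{ is slow}\}.$$

*Proof.* Draw in advance a seed $\omega$ containing independent random choices for each step of each round. Each part is revealed only when it is used. Call $(R_0,\dots,R_{\theta^*})$ the *trusted part* of $\beta$.

The seed and the trusted part determine whether a round is trusted. Indeed, on heads we have $\theta\le\theta^*$ only if $\theta^*=N$. On tails we have $\theta\le\theta^*$ exactly when $|R_{\theta^*}|\le z$. Whenever $\theta\le\theta^*$, the values $\theta,R,k,r,W$ are functions of the seed and the trusted part. So are the window, $\bar\delta$, $U$ and the marks.

For $s\in S$, define the *ideal run* of $(s,\omega)$ on trusted parts as follows. An untrusted round does nothing. A trusted round performs the update of step 2. If it has a window and $\bar\delta\sqrt k\ge U$, it also performs step 5 with $\hat s=s$.

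If no round is faulty, the real trusted part follows the ideal run of $(s^*,\omega)$. To see this, consider a trusted round with a window. By (S2) and $|U-\bar\delta\sqrt k|>\eta/8$, step 3 is passed exactly when $\bar\delta\sqrt k\ge U$. In that case $\delta_{\min}\ge\bar\delta\ge1/(4\sqrt k)$, so a winner exists by Lemma 3. The chosen winner agrees with $s^*$ on all marked readings.

Fix $\omega$, and write $X_j^s$ for the set $X_j$ in the ideal run of $s$. If $s'\in X_j^s$, then $s'$ agrees with $s$ on every marked reading used in the first $j$ rounds. By induction, the ideal runs of $s$ and $s'$ coincide during these rounds.

Call $s\in C$ *trapped* if its ideal run has a blocked set and the first such set contains $s$. By the previous paragraph, every member of this set is trapped and has the same first blocked set. The trapped states are therefore partitioned into blocked subsets of $C$. More than half of each subset is slow. Hence the number of trapped states is at most twice the number of slow states of $C$.

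Let $q(s)$ be the probability over $\omega$ that $s$ is trapped. Averaging over $\omega$ gives the bound on the sum. The event $F$ implies that $s^*$ is trapped, so $P(F)\le q(s^*)$. □

*Proof of Theorem 1.* Given any past, the $\ell$ attempts with budget $B$ have expected total duration at most $\rho_0B$, where $\rho_0\ge1$ and

$$\rho_0=O(\ell\cdot M\cdot Q\cdot\ell^2)=O(\ell^{20}).$$

The budgets sum to at most $8n$, and the final traversal takes at most $2n$ steps. So from the start of any attempt, the expected remaining duration is at most $10n\rho_0$. Put $\rho=18\rho_0$.

Let $u>0$. If $u>n$, then $t^\pi(s)\le\rho u$ for every $s$. If $u<1$, then $t_\sigma(s)>u$ for every $s$, and (ii) is immediate. Otherwise choose a budget $B$ with $2u\le B<4u$. Every state that is slow for this budget has $t_\sigma(s)>u$.

Suppose that for some $s\in C$, each attempt with budget $B$ has $P(F)\le1/4$ when $s^*=s$. By (2), all $\ell$ attempts miss the goal with probability at most $2^{-\ell}\le1/n$. Therefore

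$$t^\pi(s)\le2B\rho_0+\frac1n\cdot10n\rho_0\le\rho u.\tag{3}$$

For (i), take $u=\max_{s\in C}t_\sigma(s)$. This is at least $1$, and we may assume it is at most $n$. No state of $C$ is slow, so $P(F)=0$ and (3) holds for every $s\in C$.

For (ii), Lemma 5 shows that (3) holds whenever $q(s)\le1/4$. The number of other states in $C$ is at most

$$4\sum_{s\in C}q(s)\le8\,\#\{s\in C:t_\sigma(s)>u\}.\qquad\square$$
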